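\documentclass{IEEEtran}
\usepackage{amsmath,amssymb} \interdisplaylinepenalty=2500
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\tail}{\sf tail}
\DeclareMathOperator{\head}{\sf head}
\DeclareMathOperator{\lev}{\sf level}
\DeclareMathOperator{\mincut}{\sf mincut}
\DeclareMathOperator{\cl}{\sf cl}
\DeclareMathOperator{\Left}{\sf left}
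\DeclareMathOperator{\Right}{\sf right}

\title{The Price of Removing Trusted Nodes\\ from Robust Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every sink of an acyclic unit-capacity network is joined to
the source by $\Lambda$ internally-disjoint paths. Wang, Silva and
Kschischang showed that $w$ adversarial nodes then reduce the guaranteed
multicast rate only from $\Lambda$ to $\Lambda-2w$, or to $\Lambda-w$ if
the source and sinks share secrets, provided that trusted nodes force
every relay to send one packet on all of its links. We show that without
trusted nodes the loss is multiplicative and unbounded. Among networks of
known topology and depth at most $D+3$, with secrets at the source and
sinks only and an adversary who sees all packets, the worst-case capacity
lies between $(\Lambda-w)/\binom{D+w}{w}$ and
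$\Lambda/\binom{D+w}{w}+Dw^2$. The upper bound holds for all codes,
linear or not, and implies that one such adversarial node can reduce the
capacity to at most $2\sqrt{\Lambda}$. Without secrets, the same bounds
hold with $2w$ in place of $w$ for codes with linear relays. For an
adversary who sees only its own nodes, with $\Lambda>2w$ and no limit on
depth, the worst-case capacity lies between $(\Lambda-w)/4^w$ and
$\Lambda/2^w$.
\end{abstract}

\begin{IEEEkeywords}
adversarial nodes, broadcast transformation, equivocation,
multicast capacity, network coding, polynomial codes.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

The basic promise of network coding is that many sinks can be served
together at any rate at which each could be served
alone~\cite{Ahlswede}. This promise survives attacks on links. If the
min-cut is $C$ and an adversary controls $z$ unit-capacity links, then
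the multicast rate $C-2z$ is achievable, and so is $C-z$ when the source
shares a secret with the sinks~\cite{Jaggi,Silva}.

An adversarial node is harder to handle, since it may own many links.
Wang, Silva and Kschischang~\cite{Wang} proposed to place behind every
relay a \emph{trusted node}, which accepts one packet and copies it to
all of the relay's children. Suppose that each sink has $\Lambda$
internally-disjoint paths from the source and that at most $w$ nodes are
adversarial. They proved that this \emph{broadcast transformation} makes
the rates $\Lambda-2w$ and $\Lambda-w$ achievable, without and with a
shared secret respectively.

A single sink obtains these rates with no trusted nodes at all, by
routing a codeword along its disjoint paths. One might therefore hope
that a better code would make trusted nodes unnecessary for multicast as
well. There is some support for this hope. Kosut, Tong and
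Tse~\cite{Kosut} found nonlinear codes whose internal consistency checks
achieve the cut-set bound on a class of planar unicast networks, even
where linear codes fail. Tian \emph{et al.}~\cite{Tian} showed that
adversarial nodes do no more harm than deleted nodes if the source shares
a key with \emph{every} node. Sayyari and Langberg~\cite{Sayyari}
obtained optimal rates without keys, against an adversary with a limited
view, when \emph{every} node is highly connected to the source. When only
the sinks are highly connected, their rates depend on further structural
parameters.

On the other hand, cut-set bounds are known not to be tight in general,
for adversarial nodes~\cite{Kosut} or for adversaries confined to
prescribed links~\cite{Beemer}; see also~\cite{Kim} for unequal links
and~\cite{Che} for routing. To our knowledge, these works do not
determine how far the multicast capacity can fall below the connectivity.
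This leads to the question studied here:
\begin{quote}
{\small\bf What multicast rate do $\Lambda$ internally-disjoint paths
guarantee against $w$ adversarial nodes, when no relay is trusted and no
relay holds a key?}
\end{quote}

We show that the loss is a factor rather than an additive term, and we
identify the factor. Consider acyclic networks of known topology in which
no path has more than $D+3$ edges, and an adversary who sees every
packet. When the source shares secrets with the sinks, the guaranteed
rate is
\[
  \Lambda\Big/\binom{D+w}{w},
\]
up to an additive term that is bounded independently of $\Lambda$. The
upper bound holds for all codes. With a suitable depth and just one
adversarial node, it gives a network of capacity at most
$2\sqrt{\Lambda}$, although each sink alone could be served at rate
$\Lambda-1$. Thus the multicast theorem of~\cite{Ahlswede} fails by an
unbounded factor, and no code can replace the trusted nodes
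of~\cite{Wang}. Without secrets, we obtain the corresponding rate
$\Lambda/\binom{D+2w}{2w}$ for codes whose relays are linear.

Keeping the traffic hidden from the adversary helps, but only in part. If
the adversary sees only the packets entering its own nodes and
$\Lambda>2w$, then the rate $(\Lambda-w)/4^w$ is achievable at any depth.
Yet on some networks an adversary who sees nothing at all can hold every
code to $\Lambda/2^w$.

Several ingredients have precedents. Our main code sends polynomials, and
a sink deletes a set of nodes after the fact by evaluating at a point.
These points form a Chung--Yao interpolation lattice~\cite{ChungYao}; the
coefficients are chosen generically, as in~\cite{KoetterMedard}; and a
list of candidates is pruned with a secret hash, as
in~\cite{Jaggi,Nutman}. Factors of order $D^w$ are familiar from
replacement path coverings~\cite{WeimannYuster,Karthik,Bilo}, which have
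been applied to broadcast against adversarial links~\cite{Hitron}. The
tree in our converse, with its rule of corrupting all alternatives on one
side of a path, is akin to the lower-bound graphs for such
coverings~\cite{Karthik,Bilo}. Those bounds count subgraphs, whereas ours
must apply to arbitrary functions at the relays. Finally, our schemes for
arbitrary depth combine the path labels of Dolev~\cite{Dolev} and the
packet verification of~\cite{Tian} with an argument in the style of
important separators~\cite{Marx,Chen} and fault-tolerant
reachability~\cite{Baswana}.

Sec.~\ref{sec:preliminaries} fixes notation, and Sec.~\ref{sec:model}
describes the adversarial models. Sec.~\ref{sec:bounded} proves the main
theorem, on networks of bounded depth. Sec.~\ref{sec:arbitrary} treats
networks of arbitrary depth, and Sec.~\ref{sec:conclusions} states what
remains open.

\section{Preliminaries}
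\label{sec:preliminaries}

\subsection{Graph Theory}
\label{ssec:graphs}

Throughout, $\calG$ is a finite directed acyclic multigraph with node set
$\calV$, in which every node is reachable from a node $s$. Paths are
sequences of edges, so parallel edges give distinct paths. Let $\lev(v)$
be the largest number of edges on a path from $s$ to $v$. The
\emph{depth} of $\calG$ is the largest level. We write
$[n]=\{1,\ldots,n\}$.

Let $T\subseteq\calV\setminus\{s\}$. An \emph{$s,T$-path} starts at $s$
and meets $T$ exactly in its last node. Let $\lambda(s,T)$ be the largest
size of a family of internally-disjoint $s,T$-paths, whose last nodes may
coincide. Suppose that $s$ has no edge into $T$. An \emph{$s,T$-cut} is a
subset of $\calV\setminus(T\cup\{s\})$ that meets every $s,T$-path. We
use the following standard facts of flow theory~\cite{FordFulkerson}.
\begin{itemize}
\item[(F1)] A minimum $s,T$-cut has $\lambda(s,T)$ nodes, exactly one on
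each path of any maximum family.
\item[(F2)] There is a \emph{closest} minimum cut, which meets each path
of any maximum family no later than any other minimum cut does.
\item[(F3)] Any family can be augmented to a maximum family that still
uses all the edges by which the original family entered $T$.
\end{itemize}

For $\calS\subseteq\calV\setminus\{s\}$, let $\rho(\calS)$ be the largest
number of paths from $s$ to nodes of $\calS$ that pairwise share only
$s$. This is the rank function of a matroid, known as a
gammoid~\cite{Oxley}. Its closure operator is
\[
 \cl(\calA)\triangleq\{v\neq s:\rho(\calA\cup\{v\})=\rho(\calA)\}.
\]
As in every matroid, $\calA\subseteq\cl(\calA)$,
$\rho(\cl(\calA))\leq|\calA|$, and $\calS\subseteq\cl(\calA)$ implies
$\cl(\calS)\subseteq\cl(\calA)$. The rank bound gives one more fact.
\begin{itemize}
\item[(F4)] Among paths from $s$ that pairwise share only $s$, at most
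$|\calA|$ meet $\cl(\calA)$.
\end{itemize}

\subsection{Network Coding}

A \emph{multicast network} $\calN=(\calG,s,\calT)$ has source $s$ and a
set of sinks $\calT\not\ni s$. Following~\cite{Wang}, put
\[
 \Lambda(\calN)\triangleq\min_{t\in\calT}\lambda(s,\{t\}).
\]
A \emph{relay} is any non-source node with an outgoing edge. Sinks may be
relays.

Each edge carries one packet from an alphabet of size $q\geq2$, which the
code designer chooses and which may consist of long blocks. The source
observes a uniform message $M\in\Omega$. It computes the tuple $X$ of its
outgoing packets from $M$ and from private coins. The other nodes act
once each, in a topological order, and each of their outgoing packets is
a prescribed function of their incoming packets. The code may depend on
the topology. Its \emph{rate} is $\log_q|\Omega|$. Entropies are taken to
base $q$, so one packet has entropy at most $1$.

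\section{Networks without Trusted Nodes}
\label{sec:model}

An adversary who knows the code selects a set
$\calA\subseteq\calV\setminus\{s\}$ with $|\calA|\leq w$. The nodes of
$\calA$ may send arbitrary packets. In particular they may
\emph{equivocate}, telling different children different things. All other
nodes are \emph{honest}: they follow the code, and do not know $\calA$.
We consider four models, of which the first two are those of~\cite{Wang}.
\begin{itemize}
\item \emph{Omniscient adversary} ({\sf OA}): the adversary knows $M$ and
$X$, and so can compute every packet.
\item \emph{Shared secret} ({\sf SS}): as in {\sf OA}, but the source's
encoder shares an independent key with the decoder of each sink. The
adversary learns only the keys of sinks in $\calA$.
\item \emph{Linear relays} ({\sf LIN}): as in {\sf OA}, but the alphabet
is a vector space over a finite field and all relay functions are linear.
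The source's encoder and the decoders remain arbitrary.
\item \emph{Local view} ({\sf LV}): there are no keys, and the adversary
knows only $M$ and the packets sent so far to nodes of $\calA$.
\end{itemize}

A rate $R$ is \emph{achievable} if for every $\epsilon>0$ there is a code
of rate at least $R$ with which, under every permitted attack, each
honest sink errs with probability at most $\epsilon$. The capacity
$C^{*}(\calN,w)$ in model $*$ is the supremum of the achievable rates.
Clearly
\[
 C^{\sf LIN}\leq C^{\sf OA}\leq\min\{C^{\sf SS},C^{\sf LV}\}.
\]

\medskip
\begin{definition}
The \emph{guaranteed rate} $c^{*}(\Lambda,w,L)$ is the infimum of
$C^{*}(\calN,w)$ over all networks with $\Lambda(\calN)\geq\Lambda$ and
depth at most $L$. We write $c^{*}(\Lambda,w)$ when the depth is
unrestricted.
\end{definition}
\medskip

Our upper bounds use attacks that depend only on $X$ and on fresh coins.
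Under such an attack, let $V_t$ be the tuple of packets entering a sink
$t$, and let $\kappa$ be the key of $t$, if there is one. Since $\kappa$
is independent of $M$, and $(M,\kappa)\to X\to V_t$ is a Markov chain,
\[
 I(M;V_t,\kappa)=I(M;V_t\mid\kappa)\leq I(X;V_t).
\]
Hence, if a code of rate $R$ lets $t$ decode with error at most
$\epsilon\leq1/2$, Fano's inequality gives
\begin{equation}\label{eq:fano}
 (1-\epsilon)R\leq I(X;V_t)+h(\epsilon),
\end{equation}
where $h$ is the binary entropy in bits. Note that (\ref{eq:fano}) holds
even if $t$ is told the set $\calA$.

\section{Networks of Bounded Depth}
\label{sec:bounded}

We now state our main result.

\medskip
\begin{theorem}\label{thm:main}
Let $w\geq1$ and $D\geq0$. If $\Lambda>w$, then
\[
 \frac{\Lambda-w}{\binom{D+w}{w}}\leq c^{\sf SS}(\Lambda,w,D+3)
 \leq\frac{\Lambda}{\binom{D+w}{w}}+Dw^2 .
\]
If $\Lambda>2w$, then
\[
 \frac{\Lambda-2w}{\binom{D+2w}{2w}}\leq c^{\sf LIN}(\Lambda,w,D+3)
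 \leq\frac{\Lambda}{\binom{D+2w}{2w}}+4Dw^2 .
\]
\end{theorem}
\medskip

For fixed $D$ and $w$, the fraction of the connectivity that can be
guaranteed as $\Lambda\to\infty$ is therefore exactly $1/\binom{D+w}{w}$
in the {\sf SS} model and $1/\binom{D+2w}{2w}$ in the {\sf LIN} model.
After a broadcast transformation both fractions equal $1$. Letting the
depth grow with $\Lambda$ gives a polynomial separation.

\medskip
\begin{corollary}\label{cor:sqrt}
For $\Lambda\geq2$,
\[
 c^{\sf OA}(\Lambda,1)\leq c^{\sf SS}(\Lambda,1)\leq2\sqrt{\Lambda}.
\]
For each fixed $w$, $c^{\sf SS}(\Lambda,w)=O(\Lambda^{1/(w+1)})$.
\end{corollary}
\begin{IEEEproof}
For $w=1$ take $D=\lceil\sqrt{\Lambda}\,\rceil-1$. In general take
$D=\lceil\Lambda^{1/(w+1)}\rceil$ and use $\binom{D+w}{w}\geq D^w/w!$.
\end{IEEEproof}
\medskip

The proof of Theorem~\ref{thm:main} needs a code, a family of networks
and an attack. We develop each for a general number $k\geq1$ of bad
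nodes, and later set $k=w$ or $k=2w$.

\subsection{A Code that Deletes Nodes after the Fact}

Let $\F$ be a large finite field, and give each node $u\neq s$ a distinct
nonzero label $\alpha_u\in\F$. For $x=(x_1,\ldots,x_k)$, define
$\phi_s(x)=1$ and
\[
 \phi_u(x)\triangleq\alpha_u^k+x_1\alpha_u^{k-1}+\cdots+x_k
 \qquad(u\neq s).
\]
For $\calA\subseteq\calV\setminus\{s\}$ with $|\calA|\leq k$, define the
point $\xi_\calA=(\xi_1,\ldots,\xi_k)$ by
\[
 z^k+\xi_1z^{k-1}+\cdots+\xi_k
 =z^{k-|\calA|}\prod_{u\in\calA}(z-\alpha_u).
\]
Each $\phi_u$ has degree at most one in $x$, and
\begin{equation}\label{eq:vanish}
 \phi_u(\xi_\calA)=0\iff u\in\calA .
\end{equation}

The source holds $r$ vectors $M_1,\ldots,M_r\in\F^n$. A packet is a
vector of $n$ polynomials in $x$, each of total degree at most $D$. It
thus consists of $n\binom{D+k}{k}$ field symbols. Call $e$ a
\emph{coding edge} if $\lev(\tail(e))\leq D+1$. Given scalar coefficients
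$\gamma$, an edge $e$ leaving $s$ carries the constant polynomials
$p_e=\sum_i\gamma_{i,e}M_i$. A coding edge $e$ leaving $v\neq s$ carries
\begin{equation}\label{eq:code}
 p_e=\sum_{f:\,\head(f)=v}\gamma_{f,e}\,\phi_{\tail(f)}\,\tilde p_f .
\end{equation}
Here $\tilde p_f=p_f$ if $f$ leaves $s$. Otherwise, $\tilde p_f$ is $p_f$
with all terms of degree at least $\lev(\tail(f))$ removed.

Whatever it receives, an honest node $v\neq s$ sends on its coding edges
polynomials of degree at most $\lev(v)-1\leq D$. So its packets fit on
the edges and are unaffected by truncation. All operations are linear
over $\F$. The essential point is that the factor $\phi_u$ is applied by
the children of $u$, so $u$ cannot evade it.

\medskip
\begin{lemma}\label{lem:delete}
Let $|\calA|\leq k$. For each coding edge $e$ with
$\tail(e)\notin\calA$, there is a vector $g_e^\calA\in\F^r$, whose
entries are polynomials in $\gamma$ of degree at most $D+2$, such that
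\[
 p_e(\xi_\calA)=\sum_{i}g^\calA_{e,i}M_i
\]
whenever all nodes outside $\calA$ are honest. Moreover, let
$e_1,\ldots,e_r$ be the last edges of $r$ edge-disjoint paths from $s$
that consist of coding edges with tails outside $\calA$. Then
$\det(g^\calA_{e_1},\ldots,g^\calA_{e_r})$ is a nonzero polynomial in
$\gamma$.
\end{lemma}
\begin{IEEEproof}
Evaluate (\ref{eq:code}) at $\xi_\calA$. By (\ref{eq:vanish}), the terms
with $\tail(f)\in\calA$ vanish. In the other terms $\tilde p_f=p_f$. The
first claim follows by induction on the level of $\tail(e)$, the degree
in $\gamma$ being at most $\lev(\tail(e))+1$.

For the second claim, set $\gamma_{i,e}=1$ when $e$ is the first edge of
the $i$th path, set $\gamma_{f,e}=1$ when $f,e$ are consecutive on one of
the paths, and set all other coefficients to zero. The matrix becomes
diagonal. Its diagonal entries are products of values
$\phi_u(\xi_\calA)$ with $u\notin\calA$, which are nonzero by
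(\ref{eq:vanish}).
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:informed}
Suppose that $\calN$ has depth at most $D+3$ and that
$\Lambda(\calN)\geq\Lambda>k$. Let $r=\Lambda-k$. For every sufficiently
large $\F$ and every $n$, there is a linear code with packets of
$n\binom{D+k}{k}$ symbols and the following property. For each sink $t$
and each $\calA\not\ni t$ with $|\calA|\leq k$, there is a map
$\Phi_{t,\calA}$ such that $\Phi_{t,\calA}(V_t)=(M_1,\ldots,M_r)$
whenever all nodes outside $\calA$ are honest.
\end{lemma}
\begin{IEEEproof}
Fix $\Lambda$ internally-disjoint paths for each sink. An edge that is
not a coding edge goes from level $D+2$ to level $D+3$, so its head has
no outgoing edges. It therefore lies on at most one of the fixed paths,
and is the last edge of that path. In that case let it carry a copy of
the packet on the preceding edge, which is a coding edge. Otherwise let
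it carry zero.

Given $t$ and $\calA$, select $r$ of the paths to $t$ that avoid $\calA$.
The sink receives the packet on the last coding edge of each of them. By
Lemma~\ref{lem:delete}, evaluating these packets at $\xi_\calA$ gives a
linear system for $M_1,\ldots,M_r$ whose determinant is a nonzero
polynomial in $\gamma$. The product of these determinants over all pairs
$(t,\calA)$ is nonzero, and its degree is bounded independently of $\F$.
If $|\F|$ exceeds this bound, some choice of $\gamma$ makes all the
systems invertible.
\end{IEEEproof}

\subsection{Tree-Product Networks}

Let $\Theta$ be a tree with root $o$, with its edges directed toward the
root. The vertices with an edge into $\eta$ are the \emph{inputs} of
$\eta$. They are ordered from left to right and are \emph{siblings} of
one another. Let $\calL$ be the set of leaves, let $N=|\calL|$, and let
$\calL(\theta)$ be the set of leaves in the subtree of $\theta$. Let
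$\Left(\theta)$ be the set of left siblings of the vertices on the path
from $\theta$ to $o$, including $\theta$ itself. Define $\Right(\theta)$
in the same way.

A \emph{line in direction $\ell\in\calL$} is a set of $\Lambda$ points of
$[\Lambda]^\calL$ that agree outside coordinate $\ell$. For
$a\in[\Lambda]^\calL$, let $\theta[a]$ denote the pair consisting of
$\theta$ and the restriction of $a$ to $\calL(\theta)$.

\medskip
\begin{definition}
The \emph{tree-product network} $\calN(\Theta,\Lambda)$ has a source $s$,
all pairs $\theta[a]$ as nodes, a node $b_a$ for each
$a\in[\Lambda]^\calL$, and a sink for each direction and each line in
that direction. It has the following edges, each with multiplicity one:
\begin{itemize}
\item $s\to\ell[a]$ for each leaf $\ell$;
\item $\theta[a]\to\eta[a]$ whenever $\theta$ is an input of $\eta$;
\item $o[a]\to b_a$;
\item $b_a\to t$ whenever $a$ lies on the line of the sink $t$.
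\end{itemize}
\end{definition}
\medskip

Each point $a$ thus indexes a copy of $\Theta$, and different copies
overlap. Let $a$ run over a line in direction $\ell$. If
$\ell\in\calL(\theta)$, the nodes $\theta[a]$ are all distinct; otherwise
they all coincide. In particular, the copies of the path from $\ell$ to
$o$ give $\Lambda$ internally-disjoint paths to the sink of the line.
Every sink has indegree $\Lambda$, so both the connectivity and the
adversary-free capacity of the network equal $\Lambda$. These networks
are \emph{robust} in the sense of~\cite{Wang}.

\medskip
\begin{example}\label{eg:grid}
Let $\Theta$ consist of a root and two leaves. The source then has
children $u_1,\ldots,u_\Lambda$ and $v_1,\ldots,v_\Lambda$. A relay
$(i,j)$ hears $u_i$ and $v_j$ and emits one packet, and each sink hears
one row or one column of these packets. For the sink of row $i$, the node
$u_i$ is a common parent of all the relays and can pollute each one
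differently, while the nodes $v_j$ supply the disjoint paths. For a
column the roles are reversed. Each relay must serve both sinks with a
single packet.
\end{example}
\medskip

There are $N\Lambda^{N-1}$ sinks, and every point lies on one line in
each direction. Consequently, if numbers $J_\ell^a$ satisfy
$\sum_{\ell}J^a_\ell\leq1$ for every $a$, then some line $\calS$, in some
direction $\ell$, satisfies
\begin{equation}\label{eq:average}
 \sum_{a\in\calS}J^a_\ell\leq\Lambda/N .
\end{equation}

\subsection{The Resampling Attack}

The following attack is designed so that the inputs of every honest relay
upstream of the attacked sink have their usual joint distribution.
Consistency checks at these relays are then of no use.

\medskip
\begin{lemma}\label{lem:attack}
Suppose that, for every leaf $\ell$, we have $|\Left(\ell)|\leq k$ and
the vertices of $\Right(\ell)$ have at most $m$ inputs in total, a leaf
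being counted as having one input. Then for every code on
$\calN(\Theta,\Lambda)$ there are a sink $t$ and an attack by at most $k$
relays, depending only on $X$ and fresh coins, under which
\[
 I(X;V_t)\leq\Lambda/N+m .
\]
\end{lemma}
\begin{IEEEproof}
We first work within one copy $a$, which we omit from the notation. In a
run without an adversary, let $U_\theta$ be the packet that $\theta[a]$
sends to the next node of the copy, or to $b_a$ if $\theta=o$. Let
$W_\theta=(U_\eta)_{\eta\in\Right(\theta)}$. These variables are
functions of $X$. If $\theta_1,\ldots,\theta_d$ are the inputs of $\eta$,
from left to right, then
\[
 W_{\theta_j}=(U_{\theta_{j+1}},\ldots,U_{\theta_d},W_\eta),
\]
and $U_\eta=f_\eta(U_{\theta_1},\ldots,U_{\theta_d})$ for a function
$f_\eta$ given by the code.

We define a randomized map $K_\theta$ on the support of
$(U_\theta,W_\theta)$, proceeding from the root to the leaves. The map
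$K_o$ returns $U_o$. Given values $(u_j,\ldots,u_d,\omega)$ of
$(U_{\theta_j},\ldots,U_{\theta_d},W_\eta)$, the map $K_{\theta_j}$ draws
$(u_1,\ldots,u_{j-1})$ from the conditional distribution of
$(U_{\theta_1},\ldots,U_{\theta_{j-1}})$ given these values. It then
returns $K_\eta(f_\eta(u_1,\ldots,u_d),\omega)$. All draws use fresh
coins. Put
\[
 Y_\theta\triangleq K_\theta(U_\theta,W_\theta),\qquad
 J_\theta\triangleq I(U_\theta;Y_\theta\mid W_\theta).
\]

Redrawing some variables from their conditional distribution preserves
the joint distribution. Hence
$(U_{\theta_j},W_{\theta_j},Y_{\theta_j})$ is distributed as
$(U_{\theta_j},W_{\theta_j},Y_\eta)$. By the chain rule,
\begin{align*}
 \sum_{j=1}^dJ_{\theta_j}
 &=\sum_{j=1}^d I(U_{\theta_j};Y_\eta\mid
      U_{\theta_{j+1}},\ldots,U_{\theta_d},W_\eta)\\
 &=I(U_{\theta_1},\ldots,U_{\theta_d};Y_\eta\mid W_\eta)=J_\eta .
\end{align*}
The last equality holds because $U_\eta$ is a function of the
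$U_{\theta_j}$ and $Y_\eta$ is generated from $(U_\eta,W_\eta)$ alone.
Applying this identity throughout the tree, and restoring the index $a$,
we obtain
\[
 \sum_{\ell\in\calL}J_\ell^a=J_o^a=H(U_o^a)\leq1 .
\]
Choose $\ell$ and $\calS$ satisfying (\ref{eq:average}), and let $t$ be
the corresponding sink.

The adversary takes the nodes $\theta[a]$ with $\theta\in\Left(\ell)$.
These do not depend on $a\in\calS$, so there are at most $k$ of them. For
each $a\in\calS$, it computes $(U^a_\ell,W^a_\ell)$ from $X$ and runs
$K^a_\ell$, with independent coins for different $a$. This run draws one
packet for each $\theta\in\Left(\ell)$, and the adversary sends that
packet from $\theta[a]$ to the next node of copy $a$. The next node lies
on the path from $\ell[a]$ to $o[a]$, so different points $a$ use
different edges. No other edge leaving an adversarial node leads to $t$.

The nodes $\ell[a]$, and the nodes $\theta[a]$ with
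$\theta\in\Right(\ell)$, are honest and have no adversarial ancestors.
They therefore send their usual packets. It follows that $b_a$ receives
exactly the output $Y^a$ of the run of $K^a_\ell$, and $V_t$ is a
function of $(Y^a)_{a\in\calS}$.

Let $Z$ be the tuple of packets entering the nodes $\theta[a]$ with
$\theta\in\Right(\ell)$. These nodes are common to all $a\in\calS$. Thus
$H(Z)\leq m$, and $Z$ is a function of $X$ that determines every
$W^a_\ell$. Given $X$, the $Y^a$ are independent, and the distribution of
$Y^a$ depends only on $(U^a_\ell,W^a_\ell)$. Therefore
\begin{align*}
 I(X;V_t)&\leq H(Z)+I\bigl(X;(Y^a)_{a\in\calS}\mid Z\bigr)\\
 &\leq m+\sum_{a\in\calS}\bigl[H(Y^a|Z)-H(Y^a|X)\bigr]\\
 &\leq m+\sum_{a\in\calS}
   \bigl[H(Y^a|W^a_\ell)-H(Y^a|U^a_\ell,W^a_\ell)\bigr]\\
 &=m+\sum_{a\in\calS}J^a_\ell ,
\end{align*}
and (\ref{eq:average}) completes the proof.
\end{IEEEproof}

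\subsection{Proof of the Main Theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound for} {\sf LIN}. Use Lemma~\ref{lem:informed} with
$k=2w$. Suppose that the same $V_t$ arises from message $M$ under an
attack by $\calA$, and from $M'$ under an attack by $\calA'$. Then
$M=\Phi_{t,\calA\cup\calA'}(V_t)=M'$. So the sink can decode without
error, and the rate is $(\Lambda-2w)/\binom{D+2w}{2w}$.

\emph{Lower bound for} {\sf SS}. Use Lemma~\ref{lem:informed} with $k=w$.
The key of sink $t$ is a uniform pair $(\sigma_t,\pi_t)\in\F^2$. The $rn$
symbols of $M_1,\ldots,M_r$ consist of message symbols
$\mu_1,\ldots,\mu_{rn-|\calT|}$ and one tag
$\pi_t+\sum_j\mu_j\sigma_t^j$ for each sink. An honest sink $t$ computes
the candidates $\Phi_{t,\calA}(V_t)$ for all $\calA\not\ni t$ with
$|\calA|\leq w$, and outputs one whose tag for $t$ is correct.

There are at most $|\calV|^w$ candidates, and the true one is among them.
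Since $\pi_t$ masks the tag, $\sigma_t$ is independent of the transmitted
symbols and the other keys, and hence of the list of candidates. A
candidate with wrong message symbols passes only if $\sigma_t$ is a root
of a nonzero polynomial of degree at most $rn$. The error probability is
thus at most $|\calV|^wrn/|\F|$. Taking $n$ large, and then $\F$ large,
gives every rate below $(\Lambda-w)/\binom{D+w}{w}$.

\emph{Upper bound for} {\sf SS}. Let $\Theta_{D,k}$ be the tree whose
vertices are the sequences of at most $D$ nonnegative integers with sum
at most $k$. The root is the empty sequence. The inputs of a sequence of
length less than $D$ are its extensions by one term, in increasing order
of that term. The leaves are the sequences of length $D$. Hence
$N=\binom{D+k}{k}$, and $\calN(\Theta_{D,k},\Lambda)$ has depth $D+3$.

A leaf $\ell=(i_1,\ldots,i_D)$ has $|\Left(\ell)|=i_1+\cdots+i_D\leq k$.
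Also $|\Right(\ell)|\leq Dk$, and each vertex of $\Right(\ell)$ has
positive sum and so at most $k$ inputs. Lemma~\ref{lem:attack} therefore
applies with $m=Dk^2$. By (\ref{eq:fano}), no rate above
\begin{equation}\label{eq:informed}
 \Lambda\Big/\binom{D+k}{k}+Dk^2
\end{equation}
is achievable on this network against $k$ adversarial nodes, even if the
sinks hold keys and are told $\calA$. Now take $k=w$.

\emph{Upper bound for} {\sf LIN}. Consider a code with linear relays and
error at most $\epsilon$ against $w$ nodes. By (\ref{eq:informed}) with
$k=2w$, it suffices to show that a sink $t$ which is told a set
$\calA\not\ni t$ of at most $2w$ adversarial nodes can decode with error
at most $2\epsilon$.

Partition $\calA$ into sets $\calA_1,\calA_2$ of size at most $w$. Let
$V$ be the value of $V_t$ in the absence of an attack. Any attack amounts
to adding error vectors on the edges leaving the adversarial nodes. By
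linearity, the values of $V_t$ that $\calA_i$ can produce form a coset
$V+E_i$, where $E_i$ is a fixed subspace, and those that $\calA$ can
produce form $\bar V=V+E_1+E_2$. The sink thus knows $\bar V$ under every
attack by $\calA$. Let it draw $(M',V')$ from the conditional
distribution of $(M,V)$ given $\bar V$, and output $M'$.

Since $V'-V\in E_1+E_2$, we can choose
$V''\in(V+E_1)\cap(V'+E_2)$ as a function of $(V,V')$. An adversary at
$\calA_1$ can draw $V'$ and produce $V''$. So the original decoder maps
$V''$ to $M$ with probability at least $1-\epsilon$. The pair $(M',V')$
is distributed as $(M,V)$. Regarding it as the true transmission, an
adversary at $\calA_2$ can draw $V$ and also produce $V''$. So the
decoder maps $V''$ to $M'$ with probability at least $1-\epsilon$. Hence
$\Pr[M'\neq M]\leq2\epsilon$.
\end{IEEEproof}
\medskip

The same code approximates the capacity of each individual network.
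Define the \emph{erasure bound}
\[
 E(\calN,w)\triangleq\min_{|\calA|\leq w}\
 \min_{t\in\calT\setminus\calA}\mincut_{\calG-\calA}(s,t),
\]
where $\mincut$ counts edges and $s\notin\calA$. It is an upper bound on
the capacity, and it is attained when every node holds a key~\cite{Tian}.

\medskip
\begin{proposition}\label{prop:erasure}
Every network of depth at most $L$, where $L\geq2$, satisfies
\[
 C^{\sf SS}(\calN,w)\geq E(\calN,w)\Big/\binom{L-2+w}{w}.
\]
For $L\geq3$, the divisor cannot be replaced by any number smaller than
$\binom{L-3+w}{w}$.
\end{proposition}
\begin{IEEEproof}
Take $D=L-2$, $k=w$ and $r=E(\calN,w)$, which we may assume positive.
Every edge is a coding edge, and for each pair $(t,\calA)$ there are $r$
edge-disjoint paths to $t$ in $\calG-\calA$. Lemma~\ref{lem:delete}
yields maps $\Phi_{t,\calA}$ as in Lemma~\ref{lem:informed}, and we add
tags as above. The second claim follows from Theorem~\ref{thm:main} as
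$\Lambda\to\infty$, because $E(\calN,w)\geq\Lambda(\calN)-w$.
\end{IEEEproof}

\section{Networks of Arbitrary Depth}
\label{sec:arbitrary}

The resampling attack uses knowledge of packets that never visit an
adversarial node. In this section we show that the dependence on depth
disappears when such knowledge is denied, while an exponential dependence
on $w$ remains.

\medskip
\begin{theorem}\label{thm:depthfree}
Let $w\geq1$ and $\Lambda\geq2w+1$. Then
\[
 \frac{\Lambda-w}{4^w}\leq c^{\sf LV}(\Lambda,w)\leq\frac{\Lambda}{2^w}
\]
and
\[
 \frac{1}{4^w}\leq c^{\sf OA}(\Lambda,w)\leq c^{\sf SS}(\Lambda,w)
 \leq\frac{\Lambda}{2^w}.
\]
\end{theorem}
\medskip

For fixed $w$, the guaranteed rate is thus linear in $\Lambda$ against a
local adversary, whereas by Corollary~\ref{cor:sqrt} it is sublinear
against an omniscient one. At the classical threshold
$\Lambda=2w+1$~\cite{Dolev}, it is $2^{-\Theta(w)}$ as $w\to\infty$ in
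all three models. Also, for large $\Lambda$, some
$\lceil2\log_2\Lambda\rceil$ adversarial nodes suffice to push the
capacity down to $1/\Lambda$, on a network where trusted nodes would give
$\Lambda-O(\log\Lambda)$.

\subsection{A Blind Attack}

\begin{lemma}\label{lem:blind}
Let $\Theta$ be the complete binary tree with $2^w$ leaves. For every
code on $\calN(\Theta,\Lambda)$ there are a sink $t$ and an attack by $w$
relays, depending only on fresh coins, under which
$I(X;V_t)\leq\Lambda/2^w$.
\end{lemma}
\begin{IEEEproof}
For each $a$, let $(\hat X^a_\ell)_{\ell\in\calL}$ be independent
variables, with $\hat X^a_\ell$ distributed as the packet from $s$ to
$\ell[a]$. Let $\hat Y^a$ be the packet that $b_a$ would receive if the
leaves of copy $a$ were given these values. Put
$J^a_\ell=I(\hat X^a_\ell;\hat Y^a)$. By independence,
\[
 \sum_\ell J^a_\ell\leq I\bigl((\hat X^a_\ell)_{\ell};\hat Y^a\bigr)\leq1 .
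\]
Choose $\ell$ and $\calS$ satisfying (\ref{eq:average}), with sink $t$.

The adversary takes the $w$ nodes $\theta[a]$ with
$\theta\in\Left(\ell)\cup\Right(\ell)$, which are common to all
$a\in\calS$. Their subtrees contain every leaf except $\ell$.
Independently for each $a\in\calS$, the adversary draws
$\hat X^a_{\ell'}$ for all $\ell'\neq\ell$, and sends into copy $a$ the
packets that the subtrees would compute from these values. The packets
$Y^a$ received by the nodes $b_a$ are independent given $X$. Each depends
on $X$ only through the packet sent to $\ell[a]$, so
$I(X;Y^a)=J^a_\ell$. Hence
$I(X;V_t)\leq\sum_{a\in\calS}J^a_\ell\leq\Lambda/2^w$.
\end{IEEEproof}

\subsection{A Small Family of Paths}

For the lower bounds, each relay needs one clean path from the source,
although it does not know which path is clean. It suffices to provide for
the relays outside $\cl(\calA)$, because by (F4) the others spoil at most
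$w$ of a sink's disjoint paths. With this exemption, the number of paths
that a relay must try is independent of the network.

\medskip
\begin{lemma}\label{lem:paths}
For each node $v\neq s$ there is a set $\calP_v$ of at most $4^w$ paths
from $s$ to $v$ with the following property. If $|\calA|\leq w$ and
$v\notin\cl(\calA)$, then some path of $\calP_v$ avoids $\cl(\calA)$.
\end{lemma}
\begin{IEEEproof}
We describe a deterministic procedure that reads a sequence of indices
and outputs a path. It maintains a set $T\not\ni s$, initially $\{v\}$,
in which every node has a path to $v$ within $T$. If $s$ has an edge into
$T$, the procedure outputs that edge, continued to $v$ within $T$, and
stops. Otherwise it holds an ordered maximum family
$P_1,\ldots,P_\lambda$ of internally-disjoint $s,T$-paths. Let
$\calC=\{c_1,\ldots,c_\lambda\}$ be the closest minimum cut, with $c_j$
on $P_j$, and let $Q_j$ be the part of $P_j$ from $c_j$ onward.
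\begin{itemize}
\item If $\lambda>w$, the procedure reads an index $i\leq w+1$, outputs
$P_i$ continued to $v$ within $T$, and stops.
\item If $\lambda\leq w$, it reads an index $i\leq\lambda$ and repeats
with the set $T'$ obtained by adding the nodes of $Q_i$ to $T$.
\end{itemize}

Consider the second case, and suppose that $s$ has no edge into $T'$. We
claim that $\lambda(s,T')>\lambda$, and that the new family can be chosen
so that its segments $Q'_j$ satisfy
\begin{equation}\label{eq:persist}
 Q_j\subseteq Q'_j\qquad\text{for all }j\in[\lambda]\setminus\{i\}.
\end{equation}
The procedure always makes such a choice.

An $s,T'$-cut is also an $s,T$-cut, and it avoids $Q_i$. If it had only
$\lambda$ nodes, it would be a minimum $s,T$-cut meeting $P_i$ before
$c_i$, contrary to (F2). Thus $\lambda(s,T')>\lambda$.

To obtain (\ref{eq:persist}), let $\calR$ be the set of nodes reachable
from $s$ in $\calG-\calC$. It is disjoint from $T$ and from every $Q_j$.
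Let $\calH$ consist of the edges with tail in $\calR$ and the paths $Q_j$
for $j\neq i$. Every $s,T'$-path of $\calG$ meets $\calC$. We can convert
it to an $s,T'$-path of $\calH$ by stopping at its first node $c_j$ in
$\calC$ and, if $j\neq i$, continuing along $Q_j$. This conversion
preserves internal disjointness, so $\lambda(s,T')$ is the same in
$\calH$ as in $\calG$.

Apply (F3) in $\calH$ to the family $(P_j)_{j\neq i}$. In $\calH$, the
last edge of $Q_j$ can be reached only along $Q_j$. We therefore obtain a
maximum family containing, for each $j\neq i$, a path that ends with
$Q_j$. Call it $P'_j$, and place the other paths in the remaining
positions. Next take a minimum $s,T'$-cut of $\calH$, and replace any of
its nodes that lies on some $Q_j$ by $c_j$. The result is a minimum cut
of $\calH$ contained in $\calR\cup\calC$. By the conversion above, it is
also a minimum $s,T'$-cut of $\calG$. It meets $P'_j$ no later than
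$c_j$, so (F2) gives (\ref{eq:persist}).

Now fix $\calA$ with $|\calA|\leq w$ and $v\notin\cl(\calA)$. At each
step, supply the least index $i$ for which $P_i$ (in the first case) or
$Q_i$ (in the second) avoids $\cl(\calA)$. Then $T$ and the output avoid
$\cl(\calA)$. Such an index exists in the first case by (F4), applied to
$P_1,\ldots,P_{w+1}$ without their last nodes. In the second case,
suppose that every $Q_j$ contains a node $y_j\in\cl(\calA)$, necessarily
outside $T$. The set $\calS=\{y_1,\ldots,y_\lambda\}$ has
$\rho(\calS)=\lambda$. Every path from $s$ to $\calS\cup\{v\}$ meets
$\calC$, so $\rho(\calS\cup\{v\})\leq\lambda$. Hence
$v\in\cl(\calS)\subseteq\cl(\calA)$, a contradiction.

Let $\calP_v$ be the set of outputs over all such $\calA$. By
(\ref{eq:persist}), the indices supplied in a run are nondecreasing. They
lie in $[w+1]$, and there are at most $w+1$ of them, because $\lambda$
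starts at $1$ or more and increases at every step. The sequence of one
complete run is never a proper prefix of that of another. Padding with
the value $w+1$ therefore maps these sequences injectively to
nondecreasing sequences in $[w+1]^{w+1}$. It follows that
$|\calP_v|\leq\binom{2w+1}{w}\leq4^w$.
\end{IEEEproof}

\subsection{Two Coding Schemes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:depthfree}]
The attack of Lemma~\ref{lem:blind} is permitted in every model, so the
upper bounds follow from (\ref{eq:fano}). For the lower bounds, fix
$\Lambda$ internally-disjoint paths for each sink. By (F4), at most $w$
of a sink's paths have an internal node in $\cl(\calA)$.

\emph{Lower bound for} {\sf OA}. Each node $v\neq s$ assigns a value in
$\Omega\cup\{\bot\}$ to every path from $s$ to $v$. The source sends $M$
on all its edges, and a one-edge path gets the value received on it. A
relay $u$ sends, on each outgoing edge $e$, the list of the values of the
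paths in $\calP_u$. It also sends a table that gives, for every path $P$
from $s$ to $u$, a position in the list holding the value of $P$, if
there is one. The head of $e$ assigns the indicated entry to the path
formed by $P$ and $e$, or $\bot$ if none is indicated. The size of the
tables does not depend on $|\Omega|$, so the rate tends to at least
$4^{-w}$ as $|\Omega|\to\infty$.

We claim that an honest node assigns $M$ to every path with no internal
node in $\cl(\calA)$. This is clear for one-edge paths. For a longer
path, let $u\notin\cl(\calA)$ be its last internal node. By induction in
topological order, $u$ assigns $M$ to the part of the path ending at $u$.
By Lemma~\ref{lem:paths} and the same induction, $u$ also assigns $M$ to
some path of $\calP_u$. So $M$ appears in the list of $u$, and the table
points to it. This proves the claim. Since $\Lambda>2w$, each honest sink
recovers $M$ by a majority vote over its fixed paths.

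\emph{Lower bound for} {\sf LV}. Let $r=\Lambda-w$, and let the message
be a matrix $M\in\F^{r\times n}$. A \emph{word} is a pair of row vectors
$(g,y)\in\F^r\times\F^n$, and it is \emph{valid} if $y=gM$. Every edge
has room for $4^w$ words, unused positions being zero. On each outgoing
edge the source sends one valid word, with an independent uniform $g$.

A \emph{ticket} for a node $v$ consists of a uniform $\sigma\in\F$, the
vector $\tau=M\boldsymbol{\sigma}$, where
$\boldsymbol{\sigma}=(1,\sigma,\ldots,\sigma^{n-1})^{\sf T}$, and an
independent uniform coefficient for each incoming word position of $v$. A
word \emph{passes} the ticket if $y\boldsymbol{\sigma}=g\tau$. Using
fresh coins each time, the source issues one ticket for each node $v$ and
each path of $\calP_v$. It also issues $2w+1$ extra tickets for each
sink, one for each of $2w+1$ of the sink's fixed paths. Each ticket
travels along its path in a reserved part of the packet, and the nodes on
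the way merely copy it.

For each path of $\calP_v$, node $v$ takes the incoming words that pass
the ticket received along that path, and combines them linearly with the
ticket's coefficients. It sends the resulting words on all its outgoing
edges. A sink keeps the incoming words that pass at least $w+1$ of its
extra tickets, and solves their equations for $M$. The number of field
symbols in the tickets does not depend on $n$, so the rate tends to
$r/4^w$ as $n\to\infty$.

Call a ticket \emph{clean} if its path avoids $\calA$. A clean ticket for
$v$ arrives intact, is never seen by the adversary, and is used by no
node before $v$. Its $\sigma$ and its coefficients are therefore
independent of $M$ and of all words sent before $v$ acts. A valid word
always passes a clean ticket. An invalid incoming word passes with
probability less than $n/|\F|$, since $(y-gM)\boldsymbol{\sigma}$ is a
nonzero polynomial in $\sigma$. So, except with probability $O(n/|\F|)$,
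no invalid word passes a clean ticket. Here and below, the implied
constants depend only on the network and on $w$. In that event, every
word formed with a clean ticket is valid. Moreover, an honest sink $t$
has at least $w+1$ clean extra tickets and at most $w$ others, so it
keeps exactly its valid incoming words.

It remains to check that these words have rank $r$. Select $r$ of the
fixed paths to $t$ with no internal node in $\cl(\calA)$. By
Lemma~\ref{lem:paths}, each of their internal nodes $v$ has a clean
ticket on some path of $\calP_v$. Fix one, and call the word formed with
it the \emph{designated} word of $v$. We track one word on each selected
path. Initially it is the source's word on the first edge. Whenever an
internal node of the path acts, its designated word becomes the tracked
word.

The $r$ initial vectors $g$ are linearly independent except with
probability at most $r/|\F|$. Suppose that, when $v$ acts, the tracked
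words are valid and their vectors are independent. The tracked word
entering $v$ passes the clean ticket, and so enters the designated word
with a uniform coefficient. Condition on the earlier words and on the
rest of the ticket. At most one value of this coefficient puts the new
vector in the span of the other $r-1$ tracked vectors. Thus, except with
total probability $O(n/|\F|)$, the sink keeps only valid words, and $r$
of them have independent vectors. It then recovers $M$. Taking $n$ large,
and then $\F$ large, completes the proof.
\end{IEEEproof}

\medskip
\begin{example}
The network of Example~\ref{eg:grid} has depth $4$. By the lower bound of
Theorem~\ref{thm:main} and by Lemma~\ref{lem:blind}, its shared-secret
capacity against one adversarial node lies between $(\Lambda-1)/2$ and
$\Lambda/2$. A broadcast transformation makes the rate $\Lambda-1$
achievable.
\end{example}

\section{Conclusions}
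\label{sec:conclusions}

Coding cannot do the work of the trusted nodes in a broadcast
transformation. With those nodes, $w$ adversaries subtract at most $2w$
from the connectivity. Without them, in the shared secret model at depth
$D+3$, they divide it in the worst case by exactly $\binom{D+w}{w}$ as
the connectivity grows, and a linear code attains this ratio. If the
adversary sees only its own nodes and $\Lambda>2w$, the worst-case loss
is bounded independently of the depth but is still exponential in $w$.

Several questions remain open. For nonlinear codes against an omniscient
adversary without secrets, our results place the asymptotic fraction
between $1/\binom{D+2w}{2w}$ and $1/\binom{D+w}{w}$, but do not determine
it. We do not know whether $c^{\sf OA}(\Lambda,w)$ or
$c^{\sf SS}(\Lambda,w)$ is unbounded in $\Lambda$ when the depth is
unrestricted, or which base between $2$ and $4$ is correct in
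Theorem~\ref{thm:depthfree}. Finally, tree-product networks have size
exponential in the loss factor, and it would be useful to know whether
smaller networks can be equally vulnerable.

\end{document}
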